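\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\dr}{\delta_{\mathsf r}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\trace}{trace}

\title{Stability and Variance of Relative Temporal-Difference Learning:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Sakha, Kamalapurkar and Meyn states that relative TD($\lambda$)
learning with linear function approximation has a stable mean flow, with
condition number and optimal asymptotic covariance bounded uniformly in the
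discount factor. This paper gives a short proof of the full theorem. When the
basis is expressed through the eligibility vector, the quadratic form of the
mean flow becomes a sum of two squares. This gives a stability margin
independent of both the discount factor and $\lambda$, with no auxiliary Markov
chain, spectral gap or compactness argument. We also prove the uniform bound on
the noise covariance that the theorem requires. For the stationary baseline with
positive weight, the same proof covers bases that span the constant function.

\head{Keywords:} reinforcement learning; temporal-difference learning;
stochastic approximation.
\end{abstract}

\tableofcontents

\section{Introduction}

Let a Markov decision process with finitely many states and actions be run under
a fixed randomized stationary policy. The state-action pairs $Z_n=(X_n,U_n)$
then form a Markov chain on a finite set $\mathsf Z$, with transition matrix
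$P$. Given a cost $c\colon\mathsf Z\to\R$ and a discount factor $\gamma$,
temporal-difference (TD) learning approximates the Q-function of the policy by
$Q^\theta=\theta^\T\psi$, where $\psi\colon\mathsf Z\to\R^d$ is the basis and
$\theta\in\R^d$.

The classical stability margin for this algorithm is proportional to $1-\gamma$
\cite{TV97}, so the error bounds built on it deteriorate as $\gamma\uparrow1$.
The main theorem of Sakha, Kamalapurkar and Meyn \cite[Thm.~2.4]{SKM} gives
bounds for relative TD (RTD) learning that do not deteriorate. Our purpose is to
give a simpler proof of it.

\subsection{Relative TD methods}

The design parameters are $\lambda,\gamma\in[0,1]$, a weight $\dr\ge0$, and a
baseline pmf $\mu$ on $\mathsf Z$. Throughout the paper
\[
\beta:=\lambda\gamma<1,\qquad \psi_{(n)}:=\psi(Z_n),\qquad
\bar\psi^\mu:=\sum_z\mu(z)\psi(z).
\]
With step-sizes $\{\alpha_n\}$, the on-policy RTD($\lambda$) algorithm is
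\begin{subequations}
\begin{align}
\theta_{n+1}&=\theta_n+\alpha_{n+1}\,
   \mathcal D^{\theta_n}(Z_n,Z_{n+1})\,\zeta_n,\\
\mathcal D^\theta(z,z')&=c(z)
   +\bigl[\gamma\psi(z')-\psi(z)-\dr\bar\psi^\mu\bigr]^\T\theta,\label{e:D}\\
\zeta_{n+1}&=\beta\zeta_n+\psi_{(n+1)},\label{e:elig}
\end{align}
\end{subequations}
where $\zeta_n$ is the \emph{eligibility vector}. Ordinary TD($\lambda$) is the
case $\dr=0$.

\subsection{Convergence rates}

All expectations are in steady state. That is, $\{Z_n:n\in\mathbb Z\}$ is
stationary with marginal $\varpi$, and
$\zeta_n=\sum_{j\ge0}\beta^j\psi_{(n-j)}$ is the stationary solution of
\eqref{e:elig}. The \emph{mean flow} is
$\frac{d}{dt}\vartheta_t=\bar A\vartheta_t+\bar b$, where
\begin{equation}\label{e:A}
\bar A=\bar A(\lambda;\dr)
=\E\bigl[\zeta_0\,(\gamma\psi_{(1)}-\psi_{(0)}-\dr\bar\psi^\mu)^\T\bigr],
\qquad \bar b=\E[\zeta_0\,c(Z_0)].
\end{equation}
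It is globally exponentially stable exactly when $\bar A$ is Hurwitz, and its
equilibrium is then $\theta^*=-\bar A^{-1}\bar b$. The noise
$\Delta_n:=\mathcal D^{\theta^*}(Z_{n-1},Z_n)\,\zeta_{n-1}$ has mean
$\bar A\theta^*+\bar b=0$, and the \emph{optimal asymptotic covariance} is
defined by
\begin{equation}\label{e:Sigma}
\Sigma_\Theta^*=\bar A^{-1}\Sigma_\Delta(\bar A^{-1})^\T,\qquad
\Sigma_\Delta=\sum_{k=-\infty}^\infty\E[\Delta_0\Delta_k^\T].
\end{equation}
The name comes from the central limit theorem for averaged stochastic
approximation \cite{PJ,BCDKM}. That theory is not needed here, since the theorem
to be proved concerns the matrices \eqref{e:A} and \eqref{e:Sigma}.

\head{Contributions}
The proof in \cite{SKM} expands $\bar A$ as a series of autocorrelation matrices
and identifies in it the Dirichlet form of the averaged kernel
$K_\beta=(1-\beta)\sum_{k\ge0}\beta^kP^{k+1}$. It then symmetrizes $K_\beta$,
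applies the Poincar\'e inequality, and bounds the resulting spectral gaps
uniformly by using continuity in $\beta$ and the limit $\beta\uparrow1$.

We eliminate the basis instead of the eligibility vector, substituting
$\psi_{(1)}=\zeta_1-\beta\zeta_0$. The quadratic form of $\bar A(\lambda;0)$
then involves two scalar random variables with equal second moments. Their sum
and difference are orthogonal, and this observation replaces all of the steps
above.

The covariance bound also requires that $\Sigma_\Delta$ be uniformly bounded.
This is used without proof in \cite{SKM}, and is proved here in a few lines. The
only result we import is geometric ergodicity of finite Markov chains.

\head{Literature}
Uniform covariance bounds for relative Q-learning were obtained in the tabular
setting in \cite{DM}. Negative definiteness of the TD matrix is due to
Tsitsiklis and Van Roy, for $\gamma<1$ in \cite{TV97}, and for $\gamma=1$ with
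constants excluded from the span of the basis in \cite{TV99}. Our use of
irreducibility follows \cite{TV99}. Our noise estimate is a routine mixing
argument of the kind used for eligibility vectors in \cite{TV97}.

Ollivier \cite{Oll} related TD(0) to Dirichlet forms, and Liu and Olshevsky
\cite[Thm.~2]{LO} wrote the quadratic form of TD($\lambda$) using an infinite
series of multi-step Dirichlet forms. Apart from \cite{SKM}, the closest argument
is that of Lamperski \cite[Lemma~3.1, Props.~3.1--3.2]{Lam}, who treats
$\gamma=1$ on a general state space by keeping only the first term of the
averaged kernel. That argument is also short. It starts, however, from the series
representation of $\bar A$, it loses a factor $1-\lambda$, and it does not
address the baseline or the covariance. The identity used here needs no such
representation and gives one bound for all $(\lambda,\gamma)$.

This identity is a time-domain expression of the familiar fact that the filter
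$(1-\gamma z^{-1})/(1-\beta z^{-1})$ is positive real. No novelty is claimed for
that viewpoint: see \cite{Solo} for an analysis of TD($\lambda$) under a positive
real condition.

\head{Organization}
Section~\ref{s:main} states the results, Section~\ref{s:ex} gives two examples
that mark their limits, and Section~\ref{s:conc} concludes. Complete proofs are
in the appendix.

\section{Main Results}\label{s:main}

Write $\bar\psi=\E[\psi_{(0)}]$, $R(0)=\E[\psi_{(0)}\psi_{(0)}^\T]$ and
$\Sigma(0)=R(0)-\bar\psi\bar\psi^\T$. The assumptions are those of \cite{SKM}:

\head{(A0)} The chain has a single recurrent class, which is aperiodic.

\head{(A1)} $R(0)>0$. \qquad\qquad \textbf{(A1$^\bullet$)}\ \ $\Sigma(0)>0$.

\smallbreak\noindent
Under (A0) the invariant pmf $\varpi$ is unique, and its support is the
recurrent class $\mathsf Z_0$. We use the Euclidean norm for vectors and the
induced norm for matrices, so that $\cond(A)=\|A\|\,\|A^{-1}\|$. Set
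$L=\max_z\|\psi(z)\|$.

\subsection{Stability and asymptotic variance}

The mean flow is compared with a single matrix that does not depend on any design
parameter:
\[
\Gamma:=\tfrac14\,
\E\bigl[(\psi_{(1)}-\psi_{(0)})(\psi_{(1)}-\psi_{(0)})^\T\bigr].
\]
Let $\kappa$ denote its smallest eigenvalue.

\begin{proposition}[Stability margin]\label{t:margin}
Assume \textup{(A0)}.

\smallbreak\noindent\textup{(i)}
For all $\lambda,\gamma\in[0,1]$ with $\lambda\gamma<1$ and all $\theta\in\R^d$,
\begin{equation}\label{e:margin}
-\theta^\T\bar A(\lambda;0)\,\theta\ \ge\ \theta^\T\Gamma\theta .
\end{equation}

\noindent\textup{(ii)}
If $\theta^\T\Gamma\theta=0$, then $Q^\theta$ is constant on $\mathsf Z_0$. In
particular, $\kappa>0$ under \textup{(A1$^\bullet$)}.
\end{proposition}

The next statement is \cite[Thm.~2.4]{SKM}, with an explicit threshold $\dr^0$
that serves for every baseline.

\begin{theorem}[Stability and variance]\label{t:main}
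Assume \textup{(A0)} and \textup{(A1$^\bullet$)}, and fix $\varepsilon\in(0,1)$.

\smallbreak\noindent\textup{(i)}
Let $\dr^0=\varepsilon\kappa/(2L^2)>0$. For every pmf $\mu$, every
$\dr\in[0,\dr^0)$ and all $\lambda,\gamma\in[0,1]$ with
$\lambda\gamma\le1-\varepsilon$, the matrix $\bar A(\lambda;\dr)$ is Hurwitz.
Over this set of parameters,
\begin{equation}\label{e:sup}
\sup\bigl[\cond(\bar A(\lambda;\dr))+\trace(\Sigma_\Theta^*)\bigr]<\infty .
\end{equation}

\noindent\textup{(ii)}
Let $\mu=\varpi$. The mean flow is globally exponentially stable for every
$\dr\ge0$ and all $\lambda,\gamma\in[0,1]$ with $\lambda\gamma<1$. The bound
\eqref{e:sup} holds over the subset on which $\lambda\gamma\le1-\varepsilon$ and
$\dr\in[0,1]$.
\end{theorem}

\subsection{Bases that span the constants}

Assumption (A1$^\bullet$) fails if some $Q^\theta$ is identically one, as it is
for the tabular basis. In that case the stationary baseline supplies the
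direction that $\Gamma$ misses.

\begin{corollary}\label{t:const}
Assume \textup{(A0)} and \textup{(A1)}, and let $\mu=\varpi$. Then
$\bar A(\lambda;\dr)$ is Hurwitz whenever $\dr>0$ and $\lambda\gamma<1$. For any
$\varepsilon,\delta_1\in(0,1)$, the bound \eqref{e:sup} holds over
$\lambda\gamma\le1-\varepsilon$ and $\dr\in[\delta_1,1]$.
\end{corollary}

The proof replaces $\Gamma$ by $\Gamma+\delta_1\bar\psi\bar\psi^\T$. Up to the
weights, this quadratic form is the one used for average-reward TD(0) in
\cite{TCPO}.

\section{Examples}\label{s:ex}

Both examples use $\lambda=1$, so that $\beta=\gamma<1$. Stationarity and
\eqref{e:elig} then give
\[
-\bar A(1;0)=\E\bigl[(\zeta_1-\gamma\zeta_0)\psi_{(1)}^\T\bigr]=R(0).
\]

\subsection{A two-state chain}

Let $\mathsf Z=\{-1,1\}$ and $\psi(z)=z$, and let the chain change state with
probability $p\in(0,1)$. Then $-\bar A(1;0)=1$ and $\Gamma=p$. Letting
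$p\uparrow1$ shows that \eqref{e:margin} would be false with any factor larger
than $\frac14$ in the definition of $\Gamma$.

\subsection{Long eligibility traces}

Suppose that $d\ge2$ and $\bar\psi\ne0$, and take $\mu=\varpi$ and $\dr=1$. Then
\[
-\bar A(1;1)=R(0)+\frac{\bar\psi\bar\psi^\T}{1-\gamma}.
\]
The largest eigenvalue of this symmetric matrix is at least
$\|\bar\psi\|^2/(1-\gamma)$. Testing on a vector orthogonal to $\bar\psi$ shows
that the smallest is at most $\|R(0)\|$. The condition number therefore diverges
as $\gamma\uparrow1$, so the restriction $\lambda\gamma\le1-\varepsilon$ in
Theorem~\ref{t:main}(ii) cannot be dropped.

\section{Conclusions}\label{s:conc}

The uniform bounds for RTD learning rest on three properties of the chain, each
with a separate role. Stationarity gives the comparison \eqref{e:margin},
irreducibility makes $\Gamma$ positive definite, and geometric mixing bounds the
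noise covariance. The proof of \eqref{e:margin} uses neither finiteness nor the
Markov property, so it applies to any stationary square-integrable sequence of
basis vectors. An extension of the theorem to general state spaces need only
address the other two steps and the boundedness of $\psi$ and $c$.

\appendix
\section{Appendices}

\subsection{Two squares: proof of Proposition~\ref{t:margin}}

Fix $\theta$, and put $g_n=\theta^\T\psi_{(n)}$ and $y_n=\theta^\T\zeta_n$.
These sequences are jointly stationary, and $g_n=y_n-\beta y_{n-1}$ by
\eqref{e:elig}.

\smallbreak\noindent(i)
Since $\E[y_0g_0]=\E[y_1g_1]$, the definition \eqref{e:A} gives
\[
q:=-\theta^\T\bar A(\lambda;0)\theta=\E[y_0g_0-\gamma y_0g_1]
=\E\bigl[(y_1-\gamma y_0)(y_1-\beta y_0)\bigr].
\]
Substitute $2(y_1-ty_0)=(1-t)(y_1+y_0)+(1+t)(y_1-y_0)$ for $t=\gamma$ and
$t=\beta$. The cross terms are multiples of $\E[y_1^2-y_0^2]=0$, so
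\begin{equation}\label{e:squares}
4q=(1-\gamma)(1-\beta)\,\E[(y_1+y_0)^2]+(1+\gamma)(1+\beta)\,\E[(y_1-y_0)^2].
\end{equation}
Also $g_1-g_0=(y_1-y_0)-\beta(y_0-y_{-1})$. The triangle inequality in $L^2$,
followed by \eqref{e:squares} and $\beta\le\gamma\le1$, yields
\[
4\,\theta^\T\Gamma\theta=\E[(g_1-g_0)^2]
\le(1+\beta)^2\,\E[(y_1-y_0)^2]\le4q .
\]

\noindent(ii)
If $\theta^\T\Gamma\theta=0$, then $g_1=g_0$ almost surely. Thus
$Q^\theta(z)=Q^\theta(z')$ whenever $z\in\mathsf Z_0$ and $P(z,z')>0$. Any two
states of $\mathsf Z_0$ are joined by a path of such transitions, so $Q^\theta$
is constant on $\mathsf Z_0$. Its variance $\theta^\T\Sigma(0)\theta$ is then
zero, which under (A1$^\bullet$) forces $\theta=0$. \qed

\subsection{The noise covariance}

We use the convergence theorem for finite irreducible aperiodic chains
\cite[Thm.~4.9]{LP}. Applied on $\mathsf Z_0$, it provides $C\ge1$ and
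$r\in(0,1)$ such that
\begin{equation}\label{e:mix}
\sum_{z'}|P^m(z,z')-\varpi(z')|\le Cr^m,\qquad z\in\mathsf Z_0,\ m\ge0 .
\end{equation}
This remains true when $r$ is increased. Given $\varepsilon$, we may therefore
fix $r\in(1-\varepsilon,1)$.

\begin{lemma}\label{t:noise}
Assume \textup{(A0)}. Suppose that $\beta\le1-\varepsilon$, that $\bar A$ is
invertible, and that $|\mathcal D^{\theta^*}|\le H$. Then the series in
\eqref{e:Sigma} converges absolutely, and
\[
\|\Sigma_\Delta\|\le\frac{2CL^2H^2}{\varepsilon\,(r-1+\varepsilon)(1-r)} .
\]
\end{lemma}

\head{Proof}
Let $F$ be a zero-mean vector function of $\{Z_n:n\le0\}$, and let $G$ be a
vector function of $\{Z_n:n\ge m\}$, with $\|F\|\le u$ and $\|G\|\le v$. Then
\begin{equation}\label{e:cov}
\|\E[FG^\T]\|\le Cuv\,r^m\qquad\text{for every integer } m .
\end{equation}
For $m<0$ this holds because $Cr^m\ge1$. For $m\ge0$ it follows from
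\eqref{e:mix}, since the Markov property and $\E[F]=0$ give
\[
\E[FG^\T]=\E\Bigl[F\sum_{z\in\mathsf Z_0}
\bigl(P^m(Z_0,z)-\varpi(z)\bigr)\,\E[G^\T\mid Z_m=z]\Bigr].
\]

Take $F=\Delta_0$, for which $u=LH/\varepsilon$. For $k\ge0$, apply
\eqref{e:cov} to the $j$th term of
\[
\Delta_k=\sum_{j\ge0}\beta^j\,\mathcal D^{\theta^*}(Z_{k-1},Z_k)\,\psi_{(k-1-j)},
\]
with $v=\beta^jLH$ and $m=k-1-j$. This gives
\[
\|\E[\Delta_0\Delta_k^\T]\|
\le\frac{CL^2H^2}{\varepsilon}\sum_{j\ge0}\beta^jr^{k-1-j}
=\frac{CL^2H^2}{\varepsilon\,(r-\beta)}\,r^k .
\]
The term at lag $-k$ is the transpose of the term at lag $k$. Sum over $k$ and
use $r-\beta\ge r-1+\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{s:proof}

Since $\E[\zeta_0]=\bar\psi/(1-\beta)$, equations \eqref{e:A} and
\eqref{e:margin} give
\begin{equation}\label{e:form}
-\theta^\T\bar A\theta\ \ge\ \theta^\T\Gamma\theta
+\frac{\dr}{1-\beta}\,(\theta^\T\bar\psi)(\theta^\T\bar\psi^\mu).
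\end{equation}
In case (i) the last term has absolute value at most
$\dr^0L^2\|\theta\|^2/\varepsilon=\frac12\kappa\|\theta\|^2$. In case (ii) it is
non-negative. In both cases, with $a=\kappa/2>0$,
\begin{equation}\label{e:coercive}
-\theta^\T\bar A\theta\ge a\|\theta\|^2,\qquad\theta\in\R^d .
\end{equation}
Along any solution of $\dot x=\bar Ax$ we then have
$\frac{d}{dt}\|x\|^2\le-2a\|x\|^2$. Hence $\bar A$ is Hurwitz, which proves both
stability claims. By Cauchy--Schwarz, \eqref{e:coercive} also gives
$\|\bar A\theta\|\ge a\|\theta\|$, so $\|\bar A^{-1}\|\le1/a$.

On both ranges for \eqref{e:sup} we have $\beta\le1-\varepsilon$ and $\dr\le1$
(note that $\kappa\le L^2$, so $\dr^0<1$). Hence $\|\zeta_0\|\le L/\varepsilon$,
and the bracket in \eqref{e:D} has norm at most $3L$. With
$\|c\|_\infty=\max_z|c(z)|$, it follows that
\[
\|\bar A\|\le\frac{3L^2}{\varepsilon},\qquad
\|\theta^*\|\le\frac{L\|c\|_\infty}{a\varepsilon},\qquad
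|\mathcal D^{\theta^*}|\le
H:=\|c\|_\infty\Bigl(1+\frac{3L^2}{a\varepsilon}\Bigr).
\]
Lemma~\ref{t:noise} now gives
\[
\cond(\bar A)\le\frac{3L^2}{a\varepsilon},\qquad
\trace(\Sigma_\Theta^*)\le\frac{d\,\|\Sigma_\Delta\|}{a^2}
\le\frac{2dCL^2H^2}{a^2\varepsilon\,(r-1+\varepsilon)(1-r)} .
\]
Neither bound depends on $\lambda$, $\gamma$, $\dr$ or $\mu$. \qed

\subsection{Proof of Corollary~\ref{t:const}}

For $\mu=\varpi$ and $\dr\ge\delta_1>0$, the right side of \eqref{e:form} is at
least $\theta^\T\Gamma\theta+\delta_1(\theta^\T\bar\psi)^2$. If this vanishes,
then $Q^\theta$ has mean zero and, by Proposition~\ref{t:margin}(ii), is constant
on $\mathsf Z_0$. Hence $\theta^\T R(0)\theta=0$, and $\theta=0$ by (A1). Thus
\eqref{e:coercive} holds with $a>0$ equal to the smallest eigenvalue of
$\Gamma+\delta_1\bar\psi\bar\psi^\T$, and the rest of Section~\ref{s:proof}
applies unchanged. \qed

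\end{document}
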